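\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\HH}{\mathbf{H}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\id}{\operatorname{id}}
\newcommand{\mN}{\mathcal{N}}
\newcommand{\mE}{\mathcal{E}}
\newcommand{\mL}{\mathcal{L}}
\newcommand{\mK}{\mathcal{K}}
\newcommand{\mM}{\mathcal{M}}
\newcommand{\mR}{\mathcal{R}}
\newcommand{\mF}{\mathcal{F}}
\newcommand{\mC}{\mathcal{C}}
\newcommand{\proj}[1]{|#1\rangle\!\langle #1|}

\title{A partial-transpose threshold for knowing less than nothing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gour, Wilde, Brandsen, and Geng proved that a conditional entropy must be negative on the EPR state if it is additive and does not decrease under conditionally mixing channels. Some of these channels transmit quantum information from the observer to the observed system. Here we ask how far the monotonicity postulate can be weakened before negativity is lost. We show that every classical conditional entropy has a fully additive quantum extension that is non-negative on all states and monotone under all conditionally mixing channels with positive partial transpose (PPT). We then prove that this class of channels cannot be enlarged. If monotonicity is also required under any single conditionally mixing channel that is not PPT, acting on part of a larger system, then negativity is again inevitable, provided that the underlying unconditional entropy is not the logarithm of the rank. Further examples show that this proviso is necessary, that the negativity so enforced can be arbitrarily small, and that the PPT channels in this statement cannot be replaced by the channels with classical feedback.
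\end{abstract}

\tableofcontents

\section{Introduction}

An observer who holds one half of an Einstein--Podolsky--Rosen (EPR) pair assigns a negative conditional entropy to the other half~\cite{CA97}. For the von Neumann conditional entropy, this minus sign measures the entanglement gained in state merging~\cite{HOW05} and the work gained in erasure~\cite{Rio11}. Many other conditional entropies are in use, however, and one would like to know whether negativity belongs to the concept or only to certain formulas.

Gour, Wilde, Brandsen, and Geng~\cite{GWBG} gave an axiomatic answer. They required a conditional entropy to be additive on tensor products and non-decreasing under conditionally mixing channels, and they proved that every such function, normalized in bits, equals $-1$ on the EPR state. They also tested the first postulate: if additivity is required only for copies of the same state, then non-negative functions exist. On this basis they attributed negativity to additivity. The same theme was later developed for the entropy of a channel~\cite{GKNSY}.

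The second postulate calls for a similar test. On classical systems, where conditional entropies are now completely classified~\cite{RHT26}, a conditionally mixing channel only shuffles the observed system according to a message from the observer. On quantum systems, the message may itself be quantum, and the proof in~\cite{GWBG} uses a joint measurement that identifies the EPR state perfectly. Quantum feedback is known to extract more work than classical feedback~\cite{JGW}, and the recent review~\cite{RRBLT} adopts a definition of conditional mixing in which the feedback is classical. It therefore matters which channels are actually needed for negativity to be inevitable.

\subsection{Summary of results}

We keep full additivity and weaken monotonicity. Our starting point is the class of conditionally mixing channels with positive partial transpose (PPT). It contains every conditionally mixing channel that can be realized by local operations and classical communication.

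Our first result is that these channels do not force negativity. Every classical conditional entropy, including Shannon's, extends to an additive function that is monotone under all of them and non-negative on all states (Theorem~\ref{thm:ppt}). This extension is not constructive, but the smallest non-negative function that obeys the weakened postulates has a closed form.

Our main result is that the example is extremal. Add to the PPT channels any one conditionally mixing channel that is not PPT, however noisy, and allow it to act on subsystems. Then every additive monotone is negative on the EPR state, unless it reduces to the logarithm of the rank in the absence of side information (Theorem~\ref{thm:npt}). Apart from that exception, the negativity theorem of~\cite{GWBG} thus survives for every class of conditionally mixing channels that strictly contains the PPT class, and it fails for the PPT class itself.

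We also determine three limits of this statement. The exception for the rank cannot be removed, and the value $-1$ cannot be recovered: a channel that is not PPT may enforce only an arbitrarily small negativity, even for extensions of the Shannon conditional entropy (Theorem~\ref{thm:limits}). Finally, the PPT class is maximal but is not the largest class compatible with non-negativity. There is a second class, containing all channels with classical feedback, that is harmless by itself and yet forces negative values on extensions of the Shannon conditional entropy when combined with the first (Corollary~\ref{cor:super}).

Several of our tools come from entanglement theory. PPT channels are due to Rains~\cite{Rains}. The closest earlier work is that of Synak, Horodecki, and Horodecki~\cite{SHH}, who bounded the local purity distillable by PPT channels that preserve the uniform state in terms of the operator norm of the partial transpose. Our closed formula is a conditional version of their bound. Theorem~\ref{thm:npt} uses the idea behind the activation of states that are not PPT~\cite{EVWW,KLC}. That idea is not sufficient here, because pure ancillas and discarded attempts are free in entanglement theory, whereas they count in an entropy balance. Other sources are credited where they are used.

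\subsection{Notation}

All systems are finite dimensional and $\log$ has base two. In a bipartite state $\rho_{AB}$, Alice holds $A$ and Bob holds $B$. When Alice holds several systems, $\Tr_A$ is the trace over all of them. We write $\uu_A$ or $\uu^{(k)}$ for a uniform state, $\Phi^{(d)}$ for the standard maximally entangled state of Schmidt rank $d$, and $\Phi:=\Phi^{(2)}$. Classical states $p_{XY}$ are identified with probability distributions. An unlabeled norm is the operator norm, and $\pm Y\le Z$ means $-Z\le Y\le Z$.

The transpose of $Y$ on all of Alice's systems is $Y^\Gamma$. Thus $(\Phi^{(d)})^\Gamma=F/d$, where $F=F_+-F_-$ is the swap operator and $F_\pm$ are its eigenprojections. Every $Y_{AB}\ge0$ satisfies
\begin{equation}\label{eq:basic}
\pm Y_{AB}^\Gamma\le I_A\otimes Y_B,\qquad Y_{AB}\le |A|\,I_A\otimes Y_B ,
\end{equation}
because the maps $Z\mapsto \Tr[Z]I\mp Z^T$ and $Z\mapsto |A|\Tr[Z]I-Z$ have positive Choi matrices.

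\section{Weakening the monotonicity postulate}

\subsection{PPT conditionally mixing channels}

A channel $\mN_{AB\to AB'}$ is \emph{conditionally mixing}~\cite{GWBG} if it sends no signal from Alice to Bob and keeps Alice's system uniform and independent whenever it starts that way. Equivalently, there is a channel $\mE_{B\to B'}$ such that
\begin{equation}\label{eq:cm}
\Tr_A\circ\,\mN=\mE\circ\Tr_A,\qquad \mN(I_A\otimes Z_B)=I_A\otimes\mE(Z_B)\quad\text{for all }Z_B .
\end{equation}
The simplest examples have \emph{classical feedback}. They are of the form $\sum_j\mathcal{U}_j\otimes\mF_j$, where $\{\mF_j\}_j$ is an instrument of Bob and each $\mathcal{U}_j$ is a unital channel of Alice.

For a bipartite map $\mL$, set $\mL^\Gamma(Y):=\mL(Y^\Gamma)^\Gamma$. We call $\mL$ \emph{PPT} if both $\mL$ and $\mL^\Gamma$ are completely positive. Every map with product Kraus operators is PPT, and the property is preserved by composition and tensor products. If $\mN$ satisfies~\eqref{eq:cm}, then so does $\mN^\Gamma$, with the same $\mE$.

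\begin{definition}[PPT conditional majorization]
We write $\rho\succ\sigma$ if the bipartite state $\sigma$ can be reached from $\rho$ in finitely many steps, each of which applies a PPT conditionally mixing channel, applies an isometry to Alice's system, or undoes such an isometry on a state supported in its range.
\end{definition}

\subsection{PPT conditional entropy}

We abbreviate $\HH(A|B)_\rho$ to $\HH(\rho)$.

\begin{definition}[PPT conditional entropy]
A real function $\HH$ on bipartite states, normalized by $\HH(\uu^{(2)}_A)=1$, is a PPT conditional entropy if it satisfies:
\begin{enumerate}
\item Monotonicity: $\rho\succ\sigma$ implies $\HH(\rho)\le\HH(\sigma)$.
\item Additivity: $\HH(\rho\otimes\sigma)=\HH(\rho)+\HH(\sigma)$ for all $\rho$ and $\sigma$.
\end{enumerate}
We say that $\HH$ \emph{respects} a channel $\mN_{AB\to AB'}$ if $\HH((\id\otimes\mN)(\rho))\ge\HH(\rho)$ for all states $\rho_{A_0AB_0B}$, with arbitrary ancillas $A_0$ of Alice and $B_0$ of Bob.
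\end{definition}

The normalized conditional entropies of~\cite{GWBG} are exactly the PPT conditional entropies that respect every conditionally mixing channel. A \emph{classical conditional entropy} is a normalized additive function $h$ on classical states that is invariant under relabeling and padding with zeros and does not decrease under classical conditionally mixing channels~\cite{GWBG,RHT26}.

For trivial $B$, a PPT conditional entropy reduces to a normalized, additive, Schur-concave function of the nonzero eigenvalues. By a theorem of Mu, Pomatto, Strack, and Tamuz~\cite{MPST}, in the form stated in~\cite[Proposition~II.4]{RHT26}, every such function is a mixture of R\'enyi entropies:
\begin{equation}\label{eq:mpst}
\HH(\rho_A)=\int_{[0,\infty]}H_\alpha(\rho_A)\,d\mu(\alpha)
\end{equation}
for a probability measure $\mu$. We say that $\HH$ \emph{reduces to the Hartley entropy} if $\mu$ is concentrated at zero, that is, if $\HH(\rho_A)=\log\operatorname{rank}\rho_A$. We use the same words for classical conditional entropies. This case is excluded, for example, if $\HH$ is continuous on the states of one qubit.

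The EPR state can be erased with classical feedback: Bob measures his qubit, and Alice flips hers if the outcome is one. Hence every PPT conditional entropy satisfies
\begin{equation}\label{eq:le0}
\HH(\Phi)\le0 .
\end{equation}
The question is whether equality is possible.

\section{Main result: A threshold for negative conditional entropy}

Let us define the transposed conditional min-entropy by
\begin{equation}\label{eq:hmin}
H^\Gamma_{\min}(\rho):=-\log\min\{\lambda:\pm\rho_{AB}^\Gamma\le\lambda I_A\otimes\rho_B\}
=-\log\big\|\rho_B^{-1/2}\rho_{AB}^\Gamma\,\rho_B^{-1/2}\big\| ,
\end{equation}
with inverses taken on the support. The following theorem is proved in Appendix~\ref{app:ppt}.

\begin{theorem}\label{thm:ppt}
Every classical conditional entropy extends to a PPT conditional entropy that is non-negative on all states. Moreover, $H^\Gamma_{\min}$ is a PPT conditional entropy, and every PPT conditional entropy with $\HH(\Phi)=0$ satisfies
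\begin{equation}\label{eq:lower}
\HH(\rho)\ge H^\Gamma_{\min}(\rho)\ge0\qquad\text{for all }\rho .
\end{equation}
\end{theorem}

Full additivity is therefore compatible with non-negativity. One might expect it to remain so when a little quantum feedback is allowed, since a very noisy channel seems to produce more entropy than its feedback could remove. The next theorem, proved in Appendix~\ref{app:npt}, shows otherwise.

\begin{theorem}\label{thm:npt}
Let $\mN$ be a conditionally mixing channel that is not PPT. Let $\HH$ be a PPT conditional entropy that respects $\mN$ and does not reduce to the Hartley entropy. Then
\begin{equation}
\HH(\Phi)<0,
\end{equation}
and $\HH$ is negative on every entangled pure state.
\end{theorem}

The idea of the proof is as follows. If $\HH(\Phi)=0$, then EPR pairs are free. We use them to turn uniform randomness into a state in which the input of $\mN$ is correlated only with the coherences of an auxiliary pair of systems. A measurement that ignores these coherences returns exactly the initial amount of randomness, no matter how much noise $\mN$ adds. Because $\mN$ is not PPT, this measurement can be refined, on many copies, by a rare outcome that is highly informative. The cost of the refinement is only a small multiple of the probability of that outcome. The whole process then lowers the entropy of a classical system, which is impossible.

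\begin{corollary}\label{cor:threshold}
Let $\mN$ be a conditionally mixing channel, and let $h$ be a classical conditional entropy that does not reduce to the Hartley entropy. Then the following are equivalent:
\begin{enumerate}
\item Every PPT conditional entropy that extends $h$ and respects $\mN$ takes a negative value.
\item The channel $\mN$ is not PPT.
\end{enumerate}
\end{corollary}

\begin{proof}
Theorem~\ref{thm:npt} shows that the second condition implies the first. If $\mN$ is PPT, then so is $\id\otimes\mN$, and the extension of $h$ given by Theorem~\ref{thm:ppt} violates the first condition.
\end{proof}

\section{Limits of the main result}

\subsection{The size of the negativity and the Hartley entropy}

Given a conditionally mixing channel $\mN$, with $\mE$ as in~\eqref{eq:cm}, define
\begin{equation}\label{eq:dilute}
\mR(Y_{AB}):=\uu_A\otimes\mE(Y_B),\qquad
\mN_\varepsilon:=(1-\varepsilon)\,\mR\otimes\proj{0}+\varepsilon\,\mN\otimes\proj{1},
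\end{equation}
where the flag goes to Bob. The channel $\mN_\varepsilon$ is conditionally mixing. For $0<\varepsilon\le1$, it is PPT if and only if $\mN$ is. See Appendix~\ref{app:limits} for a proof of the following.

\begin{theorem}\label{thm:limits}
Let $\mN_{AB\to AB'}$ be a conditionally mixing channel.
\begin{enumerate}
\item Let $\alpha\ge2$ be an even integer and let $0<\varepsilon\le(4+4|A|^2)^{-\alpha}$. Then the Shannon conditional entropy extends to a PPT conditional entropy that respects $\mN_\varepsilon$ and satisfies $\HH(\Phi)\ge-1/(\alpha-1)$.
\item There is a non-negative PPT conditional entropy that reduces to the Hartley entropy and respects $\mN_\varepsilon$ for all $0\le\varepsilon<1$.
\end{enumerate}
\end{theorem}

Thus the conclusion of Theorem~\ref{thm:npt} cannot be improved to $\HH(\Phi)\le-c$ with a constant $c>0$ independent of the channel, and its exception cannot be dropped.

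\subsection{A second non-negative conditional entropy}

We say that a conditionally mixing channel has \emph{shareable feedback} if it can be written as $\mC_{AR\to A}\circ\mF_{B\to RB'}$ for channels with two properties. First, $\mC(I_A\otimes Z_R)=\Tr[Z_R]I_A$ for all $Z_R$. Second, there is a channel $\widetilde{\mF}_{B\to RR'B'}$ whose marginals on $RB'$ and on $R'B'$ both equal $\mF$. Classical feedback is shareable, since a classical message can be copied.

Shareable feedback need not be PPT. Let Alice hold two qubits and Bob one. Let $\mC$ discard Alice's second qubit, measure the first together with $R$ in the Bell basis, and output the two-bit result. Let $\mF(Z)=\frac12Z+\frac12\Tr[Z]\uu$. This message is shared by sending the input to one of $R,R'$ at random and a uniform state to the other. The effective measurement has an element $\frac12\Phi+\frac18I$, whose partial transpose has the eigenvalue $-\frac18$.

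With $H$ the von Neumann conditional entropy, define
\begin{equation}
H_{\rm sq}(\rho_{AB}):=\tfrac12\inf_{\mathcal{S}}\big[H(A|B_1)_{\mathcal{S}(\rho)}+H(A|B_2)_{\mathcal{S}(\rho)}\big],
\end{equation}
where $\mathcal{S}$ ranges over channels from $B$ to $B_1B_2$. This is a known expression for the squashed entanglement~\cite{CW04} between $A$ and a system that purifies $\rho_{AB}$; see~\cite{Opp08}. The next statement is proved in Appendix~\ref{app:sq}.

\begin{proposition}\label{prop:sq}
The function $H_{\rm sq}$ is non-negative, additive, and invariant under local isometries. It extends the Shannon conditional entropy and respects every channel with shareable feedback.
\end{proposition}

In particular, Theorem~\ref{thm:npt} becomes false if monotonicity under PPT conditionally mixing channels is replaced by monotonicity under classical feedback. We also obtain an analogue of the superactivation of quantum capacity~\cite{SY08}.

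\begin{corollary}\label{cor:super}
Among the non-negative, additive extensions of the Shannon conditional entropy that are invariant under local isometries, one respects all PPT conditionally mixing channels and one respects all channels with shareable feedback, but none respects both classes.
\end{corollary}

\begin{proof}
The two examples come from Theorem~\ref{thm:ppt} and Proposition~\ref{prop:sq}. A function that respects both classes is negative on $\Phi$, by Theorem~\ref{thm:npt} applied to the noisy Bell measurement above.
\end{proof}

\section{Conclusion}

The inevitability of negative conditional entropy depends on quantum feedback as well as on additivity. Once the PPT conditionally mixing channels are granted, and the Hartley entropy is set aside, the dependence is exact: a further channel forces negativity if and only if its Choi matrix fails the partial-transpose test.

We have not determined which channels force negativity in the Hartley case, nor which do so when only classical feedback is granted. It would also be interesting to find an explicit formula, or an asymptotically continuous choice, for a non-negative PPT conditional entropy that extends Shannon's.

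\appendix

\section{Preparation and measurement with PPT channels}

We first give a criterion for $\rho\succ\sigma$ that allows Alice's dimension to change. We then construct two protocols that consume maximally entangled states. They adapt the channels used for the exact PPT entanglement cost~\cite{APE,WWcost}, with the added requirement of conditional unitality.

\begin{lemma}\label{lem:complete}
Let $\mL_{AB\to A'B'}$ be a PPT channel and $\mE_{B\to B'}$ a channel with $\Tr_{A'}\circ\,\mL=\mE\circ\Tr_A$. Suppose that
\[
\mK(Z):=I_{A'}\otimes\mE(Z)-\mL(I_A\otimes Z)
\]
is a PPT map from $B$ to $A'B'$. Then $\rho\succ\mL(\rho)$ for every state $\rho$.
\end{lemma}

\begin{proof}
Embed $A$ and $A'$ as coordinate subspaces of a system $A''$ of strictly larger dimension, and let $\Pi$ project onto $A$. The map $\mK''(Z):=\mK(Z)+(I_{A''}-I_{A'})\otimes\mE(Z)$ is PPT, and $\Tr_{A''}\circ\,\mK''=(|A''|-|A|)\,\mE$. Hence
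\[
\mN(Y):=\mL(\Pi Y\Pi)+\frac{\mK''\big(\Tr_{A''}[(I-\Pi)Y]\big)}{|A''|-|A|}
\]
is PPT and satisfies both identities in~\eqref{eq:cm}. It agrees with $\mL$ on states supported on $AB$.
\end{proof}

\begin{lemma}[Preparation]\label{lem:prep}
Let $m\ge1$ be an integer and $\rho_{AB}$ a state with $\pm\rho^\Gamma\le\frac1{4m}I_A\otimes\rho_B$. Then $\uu^{(m)}\otimes\Phi^{(d)}\succ\rho$ for all $d\ge2m|A|$, where Alice holds $\uu^{(m)}$.
\end{lemma}

\begin{proof}
Embed $A$ in a system $A'$ of dimension $2md$ and put $\tau:=\uu_{A'}\otimes\rho_B$. Define
\[
\mL(Y):=\Tr[(I_m\otimes\Phi^{(d)})Y]\,\rho+\Tr[(I_m\otimes(I-\Phi^{(d)}))Y]\,\tau,\qquad \mE(Z):=\Tr[Z]\rho_B .
\]
Since $\tau_B=\rho_B$, the marginal condition of Lemma~\ref{lem:complete} holds. Next,
\[
\mL^\Gamma(Y)=\Tr[(I_m\otimes F_+)Y]\,\frac{(d-1)\tau+\rho^\Gamma}{d}+\Tr[(I_m\otimes F_-)Y]\,\frac{(d+1)\tau-\rho^\Gamma}{d}.
\]
This map is completely positive because $(d-1)\tau\ge\frac1{4m}I\otimes\rho_B$. Finally,
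\[
\mK(Z)=\Tr[Z]\left[\Big(\frac12+\frac1{2d^2}\Big)I_{A'}\otimes\rho_B-\frac md\,\rho\right].
\]
By~\eqref{eq:basic} and $m|A|/d\le\frac12$, the bracket and its partial transpose are positive semi-definite. Lemma~\ref{lem:complete} now applies, and $\mL(\uu^{(m)}\otimes\Phi^{(d)})=\rho$.
\end{proof}

Taking $m=1$ and using~\eqref{eq:basic}, we see that for every state $\rho_{AB}$ there is an integer $m_0$ with
\begin{equation}\label{eq:generate}
\Phi^{\otimes m_0}\succ\rho\otimes\uu^{(4)}\succ\uu^{(4|A|)} .
\end{equation}
In the second step, Alice randomizes her system and Bob discards his.

\begin{lemma}[Measurement]\label{lem:meas}
Let $\rho_{AB}$ be a state, and let $P_1,P_2\ge0$ satisfy $P_1+P_2\le I$ and $\Tr[(P_1+P_2)\rho]=1$. Suppose that operators $S_1,S_2\ge0$ and positive integers $k,n_1,n_2$ satisfy
\[
\pm P_j^\Gamma\le S_j^\Gamma,\qquad k\,\|\Tr_AS_j\|<n_j\qquad(j=1,2).
\]
Then, for all sufficiently large $d$,
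\[
\uu^{(k)}\otimes\rho\otimes\Phi^{(d)}\ \succ\ \Tr[P_1\rho]\,\uu^{(n_1)}\oplus\Tr[P_2\rho]\,\uu^{(n_2)},
\]
where Alice holds $\uu^{(k)}$ and the whole final state.
\end{lemma}

\begin{proof}
For $j=1,2$, put
\[
M_j:=P_j\otimes\Phi^{(d)}+\frac{S_j}{d-1}\otimes(I-\Phi^{(d)}),
\]
and let $M_3:=I-M_1-M_2$. For large $d$, these operators form a measurement. For $j=1,2$,
\[
M_j^\Gamma=\frac1d\,(S_j^\Gamma+P_j^\Gamma)\otimes F_++\frac1d\Big(\frac{d+1}{d-1}S_j^\Gamma-P_j^\Gamma\Big)\otimes F_-\ge0 .
\]
These two operators have norm $O(1/d)$, so $M_3^\Gamma\ge0$ for large $d$. Moreover,
\[
\Tr_AM_j=\Big(\frac1d\Tr_AP_j+\frac{d+1}d\Tr_AS_j\Big)\otimes I ,
\]
so that $k\Tr_AM_j\le n_jI$ for large $d$. The same inequality holds for $j=3$ with $n_3:=k|A|d$.

Define $\mL(Y):=\bigoplus_{j=1}^3\Tr[(I_k\otimes M_j)Y]\,\uu^{(n_j)}$. This is a PPT channel with no output for Bob. With $\mE=\Tr$, the map
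\[
\mK(Z)=\bigoplus_{j=1}^3\Tr\big[(n_jI-k\Tr_AM_j)Z\big]\,\uu^{(n_j)}
\]
is PPT, and Lemma~\ref{lem:complete} applies. On the given input the third block has weight zero, and so it can be removed.
\end{proof}

\section{Proof of Theorem~\ref{thm:ppt}}\label{app:ppt}

\subsection{The transposed conditional min-entropy}

Additivity, normalization, and invariance under Alice's isometries follow from the second expression in~\eqref{eq:hmin}, and non-negativity follows from~\eqref{eq:basic}. If $\mN$ is a PPT conditionally mixing channel, then applying the positive map $\mN^\Gamma$ to $\pm\rho^\Gamma\le\lambda I\otimes\rho_B$ gives $\pm\mN(\rho)^\Gamma\le\lambda I\otimes\mE(\rho_B)$. Since $\mE(\rho_B)$ is Bob's marginal of $\mN(\rho)$, monotonicity follows.

Now let $\HH(\Phi)=0$ and put $\lambda:=2^{-H^\Gamma_{\min}(\rho)}\le1$. Apply Lemma~\ref{lem:prep} to $\rho^{\otimes n}\otimes\uu^{(4)}$, with $m=\lfloor\lambda^{-n}\rfloor$ and $d$ a large power of two. This gives $\log\lfloor\lambda^{-n}\rfloor\le n\HH(\rho)+2$. Dividing by $n$ and letting $n\to\infty$ proves~\eqref{eq:lower}.

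\subsection{Entanglement does not help between classical states}

\begin{lemma}\label{lem:classical}
If $p_{XY}$ and $q_{X'Y'}$ are classical states and $p\otimes\Phi^{(d)}\succ q$, then $h(p)\le h(q)$ for every classical conditional entropy $h$.
\end{lemma}

\begin{proof}
Compose the steps of the conversion, representing the undoing of an isometry $V$ by $V^\dagger(\cdot)V$. We obtain a PPT map $\mL$ with $\mL(p\otimes\Phi^{(d)})=q$, and a channel $\mE$ on Bob's side such that
\begin{equation}\label{eq:sub}
\Tr_A\mL(\omega)\le\mE(\Tr_A\omega),\qquad\mL(I\otimes Z)\le I\otimes\mE(Z)\qquad(\omega,Z\ge0).
\end{equation}
Indeed, these inequalities hold for each step and are preserved by composition.

Define operators $M_{x'y'|xy}$ on the two $d$-dimensional systems by
\[
\Tr[M_{x'y'|xy}\,\omega]=\langle x'y'|\,\mL(\proj{xy}\otimes\omega)\,|x'y'\rangle ,
\]
and set
\[
t_{x'y'|xy}:=\Tr[M_{x'y'|xy}\Phi^{(d)}],\qquad r_{y'|y}:=\langle y'|\,\mE(\proj y\otimes\uu^{(d)})\,|y'\rangle .
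\]
Because $\mL$ is PPT, each of these operators $M$ satisfies $M\ge0$ and $M^\Gamma\ge0$. Therefore
\begin{equation}\label{eq:singlet}
0\le\Tr[M\Phi^{(d)}]=\frac1d\Tr[M^\Gamma F]\le\frac1d\Tr M=\Tr[M(I\otimes\uu^{(d)})].
\end{equation}
The first inequality in~\eqref{eq:sub} gives $\sum_{x'}t_{x'y'|xy}\le r_{y'|y}$. The second, with $Z=\proj y\otimes\uu^{(d)}$, gives $\sum_xt_{x'y'|xy}\le r_{y'|y}$ by~\eqref{eq:singlet}. Thus $t_{x'y'|xy}=r_{y'|y}D^{yy'}_{x'x}$, where each $D^{yy'}$ is a non-negative matrix with row and column sums at most one.

Such a matrix $D$ is a corner of a doubly stochastic matrix of size $|X|+|X'|$: place $D^T$ in the opposite corner, and put the row and column deficits on the diagonals of the other two blocks. Consider the classical conditionally mixing channel that draws $y'$ from $r_{y'|y}$ and applies the completion of $D^{yy'}$. It maps the padded $p$ to a distribution that dominates the padded $q$ entrywise. Both are normalized, so they are equal.
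\end{proof}

\subsection{Additive extensions}

The next lemma applies the Hahn--Banach method for ordered monoids; see~\cite{Fritz}. Call a pre-order $\succeq$ on bipartite states \emph{admissible} if it contains $\succ$ and if $\rho\succeq\sigma$ implies $\rho\otimes\tau\succeq\sigma\otimes\tau$ for all $\tau$.

\begin{lemma}\label{lem:extend}
Let $\succeq$ be admissible, $h$ a classical conditional entropy, and $\eta\ge0$. Suppose that, for all classical states $p,q$ and integers $m\ge0$,
\begin{equation}\label{eq:hyp}
p\otimes\Phi^{\otimes m}\succeq q\quad\Longrightarrow\quad h(p)\le h(q)+\eta m .
\end{equation}
Then $h$ extends to a PPT conditional entropy $\HH$ such that $\HH(\Phi)\ge-\eta$ and such that $\rho\succeq\sigma$ implies $\HH(\rho)\le\HH(\sigma)$.
\end{lemma}

\begin{proof}
Up to local unitaries, bipartite states form a commutative monoid under $\otimes$. Let $V$ be its Grothendieck group tensored with $\mathbb{Q}$, and let $[\rho]\in V$ be the image of $\rho$. Thus $[\rho\otimes\sigma]=[\rho]+[\sigma]$, and $[\rho]=[\sigma]$ means that $\rho^{\otimes k}\otimes\tau=\sigma^{\otimes k}\otimes\tau$ for some $k\ge1$ and some $\tau$. Let $\mathfrak{K}\subseteq V\oplus\mathbb{R}$ consist of the non-negative rational combinations of
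\[
[\sigma]-[\rho]\ \ (\rho\succeq\sigma),\qquad\pm([p]-h(p))\ \ (p\text{ classical}),\qquad[\Phi]+\eta,\qquad s\in[0,\infty).
\]

We claim that $\mathfrak{K}$ contains no negative real number. A positive integer multiple of any element of $\mathfrak{K}$ has the form
\[
[\sigma]-[\rho]+[p]-[q]+m[\Phi]+\big(h(q)-h(p)+\eta m+s\big),
\]
with $\rho\succeq\sigma$ and $s\ge0$. Suppose that its component in $V$ vanishes. After taking a further multiple and absorbing a state $\tau$ into $\rho$ and $\sigma$, we have $\sigma\otimes p\otimes\Phi^{\otimes m}=\rho\otimes q$. Hence $\rho\otimes p\otimes\Phi^{\otimes m}\succeq\rho\otimes q$. Use this relation $n$ times, creating and finally removing the catalyst $\rho$ by~\eqref{eq:generate}. The result is
\[
p^{\otimes n}\otimes\Phi^{\otimes(mn+m_0)}\succeq q^{\otimes n}\otimes\uu^{(4|A|)},
\]
with $m_0$ and $|A|$ independent of $n$. Applying~\eqref{eq:hyp} and letting $n\to\infty$ gives $h(q)-h(p)+\eta m\ge0$, which proves the claim.

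By~\eqref{eq:generate}, both $[\rho]+2+\eta m_0$ and $-[\rho]+\log|A|$ lie in $\mathfrak{K}$ for every state $\rho_{AB}$. Consequently $\mathfrak{K}+\mathbb{R}=V\oplus\mathbb{R}$. The M.~Riesz extension theorem, whose proof holds unchanged for real-valued functionals on a rational vector space, now extends the identity map of $\mathbb{R}$ to a $\mathbb{Q}$-linear functional that is non-negative on $\mathfrak{K}$. Let $\HH(\rho)$ be its value at $[\rho]$. Then $\HH$ is additive, and the other properties are read off from the generators of $\mathfrak{K}$.
\end{proof}

By Lemma~\ref{lem:classical}, the pre-order $\succ$ satisfies~\eqref{eq:hyp} with $\eta=0$. The resulting extension has $\HH(\Phi)=0$ by~\eqref{eq:le0}, and so it is non-negative by~\eqref{eq:lower}. This completes the proof of Theorem~\ref{thm:ppt}.

\section{Proof of Theorem~\ref{thm:npt}}\label{app:npt}

In view of~\eqref{eq:le0}, we assume that $\HH(\Phi)=0$ and derive a contradiction.

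\subsection{A normal form for the channel}

Let Bob feed $\mN$ with half of a locally prepared maximally entangled state and keep the other half. This gives a channel $\mM_0$ whose only input is $A$. The Choi matrices of $\mM_0^\Gamma$ and $\mN^\Gamma$ are proportional, so $\mM_0$ is not PPT. By~\eqref{eq:cm}, $\mM_0(I_A)=I_A\otimes\sigma$ for a state $\sigma$ of Bob. In particular, all outputs of $\mM_0$ are supported on $A\otimes\operatorname{supp}\sigma$.

Choose an integer $b>\|\sigma^{-1}\|\ge\operatorname{rank}\sigma$, and let Bob apply the channel
\[
Z\mapsto\frac1b\,\sigma^{-1/2}Z\sigma^{-1/2}\ \oplus\ \Tr\Big[\Big(I-\frac{\sigma^{-1}}b\Big)Z\Big]\,\uu^{(b-\operatorname{rank}\sigma)},
\]
whose first block acts on $\operatorname{supp}\sigma$. It maps $\sigma$ to $\uu^{(b)}$. Call the composite channel $\mM_{A\to AB}$, where from now on $|B|=b$. It is not PPT, because compressing to the first block and conjugating by $\sigma^{1/2}$ recovers $\mM_0/b$. The entropy $\HH$ respects $\mM$, because we have only added local channels of Bob. The map $\Psi:=b\mM$ satisfies $\Psi(I_A)=\Psi^\Gamma(I_A)=I_{AB}$.

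\subsection{A witness that is itself PPT}

Give Alice a copy $\tilde A$ of $A$. Since $\Psi^\Gamma$ is not completely positive, the Hermitian operator $J:=(\id\otimes\Psi^\Gamma)(\Phi^{(|A|)}_{\tilde AA})$ satisfies $\Tr[vJ]<0$ for some pure state $v$ on $\tilde AAB$. Add a qubit $A_1$ for Alice and a qubit $B_1$ for Bob, and define $W$ and $W'$ by
\[
W^\Gamma:=I-\Phi^{(|A|)}_{\tilde AA}\otimes\Phi_{A_1B_1},\qquad W':=(\id\otimes\Psi)(W).
\]
Then $\|W^\Gamma\|=1$ and $(W')^\Gamma=I-J\otimes\Phi_{A_1B_1}$. Alice's dimension is $a:=2|A|^2$ for both operators, while Bob's is $2$ for $W$ and $2b$ for $W'$.

Following the idea of~\cite{EVWW,KLC}, put
\[
\gamma:=\frac23\Big[v\otimes\Phi_{A_1B_1}+I_{\tilde AA}\otimes\zeta_B\otimes(I-\Phi_{A_1B_1})\Big],\qquad\zeta_B:=2I_B-\frac{v_B}{3|A|^2}\ge I_B .
\]
Since $\|v^\Gamma\|\le1$,
\[
\gamma^\Gamma=\frac13\Big[(I\otimes\zeta+v^\Gamma)\otimes F_++(3I\otimes\zeta-v^\Gamma)\otimes F_-\Big]\ge0 .
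\]
Also, $\Tr_A\gamma=(\frac13v_B+|A|^2\zeta_B)\otimes I_{B_1}=aI$, so that $\Tr\gamma=2ab$. Finally,
\[
\Tr[\gamma^\Gamma W']=\Tr[\gamma(W')^\Gamma]=2ab-\tfrac23\Tr[vJ].
\]
In summary,
\begin{equation}\label{eq:gamma}
\gamma\ge0,\qquad\gamma^\Gamma\ge0,\qquad\Tr_A\gamma=aI,\qquad c:=\frac{\Tr[\gamma^\Gamma W']}{2ab}>1 .
\end{equation}

\subsection{Hiding the input in coherences}

Let $C$ be the tensor product of the Pauli $X$ matrix with $\ell$ copies of the unitary $2\times2$ Hadamard matrix. It is a real symmetric orthogonal matrix of size $g:=2^{\ell+1}$, with zero diagonal and entries of modulus at most $2^{-\ell/2}$. On a further pair $A_2B_2$ of $g$-dimensional systems, define
\[
Q:=\sum_i\proj{ii},\qquad\Delta:=\sum_{i,j}C_{ij}\,|ji\rangle\!\langle ij| .
\]
Operators of this form appear in the bound entangled states of~\cite{HPHH}. The operator $\Delta$ is Hermitian, $\Delta^\Gamma=\sum_{i,j}C_{ij}|ii\rangle\!\langle jj|$, and
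\begin{equation}\label{eq:delta}
\Delta Q=0,\qquad\|\Delta\|\le2^{-\ell/2},\qquad\Tr_{A_2}\Delta=0,\qquad(\Delta^\Gamma)^2=Q=Q^\Gamma,\qquad\Tr\Delta^2=g .
\end{equation}
Fix $\ell$ so that $2^{\ell/2}\ge\max\{\|W\|,\|\gamma^\Gamma\|\}$, and put $t:=(g-1)a$. By~\eqref{eq:delta},
\[
\rho:=\frac{(I-Q)\otimes I+\Delta\otimes W}{2gt}
\]
is a state, and Bob's marginal is $I/(2g)$. The two terms of $\rho^\Gamma$ have orthogonal supports, and $\|\Delta^\Gamma\otimes W^\Gamma\|=1$. Hence $H^\Gamma_{\min}(\rho)=\log t$. The output state is
\[
\rho':=(\id\otimes\mM)(\rho)=\frac{\Pi+\Delta\otimes W'}{2bgt},\qquad\Pi:=(I-Q)\otimes I .
\]
By~\eqref{eq:lower}, and because $\HH$ respects $\mM$,
\begin{equation}\label{eq:cost}
\HH(\rho')\ge\HH(\rho)\ge\log t .
\end{equation}

The projection $\Pi$ satisfies $\Pi^\Gamma=\Pi$, $\Tr[\Pi\rho']=1$, and $\Tr_A\Pi=tI$. It is the measurement that breaks even. To improve on it, define
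\[
T:=\Pi+\Delta\otimes\gamma^\Gamma,\qquad S:=\Pi+Q\otimes\gamma^\Gamma .
\]
By~\eqref{eq:gamma}, \eqref{eq:delta}, and the choice of $\ell$, we have $0\le T\le2\Pi$ and $S\ge0$. Moreover,
\begin{equation}\label{eq:ST}
S^\Gamma\pm T^\Gamma=(1\pm1)\Pi+(Q\pm\Delta^\Gamma)\otimes\gamma\ge0 ,
\end{equation}
and
\begin{equation}\label{eq:ratio}
\Tr[T\rho']=1+\frac c{g-1},\qquad\Tr_AS=t\Big(1+\frac1{g-1}\Big)I .
\end{equation}
In the first identity of~\eqref{eq:ratio}, the cross terms vanish because $\Tr\Delta=0$. We set $r:=(g-1+c)/g$, which exceeds one.

\subsection{Lowering the entropy of a classical system}

Since $\mu$ in~\eqref{eq:mpst} is not concentrated at zero, there is $\beta\in(0,\frac12]$ with $w:=\mu([\beta,\infty])>0$. Fix $\Lambda>(4/(w\beta))^2$ and an integer $n$ with $r^n>\Lambda$. On $n$ copies of $\rho'$, define
\[
P_1:=2^{-n}T^{\otimes n},\qquad P_2:=\Pi^{\otimes n}-P_1,\qquad S_1:=2^{-n}S^{\otimes n},\qquad S_2:=\Pi^{\otimes n}+S_1 .
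\]
All four operators are positive semi-definite. Inequalities of the form $\pm Y\le Z$ are preserved by tensor products, because
\[
Z\otimes Z'\pm Y\otimes Y'=\tfrac12\big[(Z+Y)\otimes(Z'\pm Y')+(Z-Y)\otimes(Z'\mp Y')\big].
\]
Thus~\eqref{eq:ST} gives $\pm P_1^\Gamma\le S_1^\Gamma$, and then also $\pm P_2^\Gamma\le S_2^\Gamma$.

Let $\pi:=\Tr[P_1(\rho')^{\otimes n}]\in(0,1]$. By~\eqref{eq:ratio},
\[
\Tr_AS_1=t^n\pi r^{-n}I,\qquad\Tr_AS_2=t^n(1+\pi r^{-n})I .
\]
Choose a rational $\kappa$ with $\pi r^{-n}<\kappa\le\pi/\Lambda$ and a positive integer $k$ such that $k\kappa$ is an integer. Put $K:=kt^n$. Lemma~\ref{lem:meas}, with $d$ a large power of two, gives
\[
\uu^{(k)}\otimes(\rho')^{\otimes n}\otimes\Phi^{(d)}\ \succ\ q:=\pi\,\uu^{(K\kappa)}\oplus(1-\pi)\,\uu^{(K(1+\kappa))} .
\]
Since $\HH(\Phi)=0$, it follows from~\eqref{eq:cost} that
\begin{equation}\label{eq:contra}
\HH(q)\ge\log K .
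\end{equation}

We now estimate $\HH(q)$ directly. First, $H_0(q)\le\log K+\log(1+2\kappa)$. Second,
\[
H_\beta(q)=\log K+\frac1{1-\beta}\log\Big[\pi^\beta\kappa^{1-\beta}+(1-\pi)^\beta(1+\kappa)^{1-\beta}\Big].
\]
The first term in the bracket is at most $\pi\Lambda^{-1/2}$. By the weighted arithmetic--geometric mean inequality, the second is at most $1-\beta\pi+\kappa$. The bracket is therefore at most $1-\pi(\beta-2\Lambda^{-1/2})$, which is less than one. R\'enyi entropies are non-increasing in their order, so $\HH(q)\le(1-w)H_0(q)+wH_\beta(q)$. Using $\ln(1+x)\le x$, we obtain
\[
(\ln2)\big(\HH(q)-\log K\big)\le\frac{2\pi}\Lambda-w\pi\big(\beta-2\Lambda^{-1/2}\big)\le\pi\big(4\Lambda^{-1/2}-w\beta\big)<0 .
\]
This contradicts~\eqref{eq:contra}, and so $\HH(\Phi)<0$.

Finally, let $\psi$ be an entangled pure state. For large $j$, the marginal of $\psi^{\otimes j}$ has no eigenvalue above $\frac12$. By Nielsen's theorem~\cite{Nielsen}, $\psi^{\otimes j}$ can then be converted to $\Phi$ by a measurement of Bob followed by a unitary correction of Alice. Hence $j\HH(\psi)\le\HH(\Phi)<0$. This completes the proof.

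\section{Proof of Theorem~\ref{thm:limits}}\label{app:limits}

\subsection{Arbitrarily small negativity}

For $\sigma_B\ge0$ and a Hermitian operator $Z_{AB}$ supported on $A\otimes\operatorname{supp}\sigma$, define
\[
G(Z|\sigma):=\Tr\Big[\big(\sigma^{\frac{1-\alpha}{2\alpha}}\,Z\,\sigma^{\frac{1-\alpha}{2\alpha}}\big)^\alpha\Big].
\]
We use the following form of Beigi's data-processing inequality~\cite{Beigi}, stated in~\cite[Lemma~2]{WWalpha}. For Hermitian $Z$, positive definite $\omega$, and $\alpha\ge1$, the Schatten norm $\|\omega^{\frac{1-\alpha}{2\alpha}}Z\omega^{\frac{1-\alpha}{2\alpha}}\|_\alpha$ does not increase when the same channel is applied to $Z$ and $\omega$. We take $\omega=I\otimes\sigma$, restricted to its support. Since $\alpha$ is even, it follows that
\begin{equation}\label{eq:G}
G\big(\mL^\Gamma(Z)\,\big|\,\mE_\mL(\sigma)\big)\le G(Z|\sigma)
\end{equation}
for every PPT conditionally mixing channel $\mL$, where $\mE_\mL$ is the channel on Bob's side. Inequality~\eqref{eq:G} also holds, with $\mE_\mL=\id$, for applying or undoing an isometry of Alice, because compressions do not increase Schatten norms.

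We claim that~\eqref{eq:G} holds for $\mL=\id\otimes\mN_\varepsilon$ too. Let $J^\mN$, $J^\mR$, and $J^\mE$ denote Choi matrices. Then $\Tr_AJ^\mN=|A|J^\mE$ and $J^\mR=I\otimes J^\mE/|A|$. By~\eqref{eq:basic}, $(J^\mN)^\Gamma\ge-|A|^2J^\mR$. Therefore $(1-s)\mR+s\mN$ is PPT for $0\le s\le s_0:=1/(1+|A|^2)$. Suppressing the identity maps on the ancillas, define
\[
f(s):=G\big((1-s)\mR^\Gamma(Z)+s\mN^\Gamma(Z)\,\big|\,\mE(\sigma)\big).
\]
The support condition holds for $s\in[0,s_0]$, and hence for all $s$ by linearity. The function $f$ is a polynomial of degree at most $\alpha$. On $[0,s_0]$ it satisfies
\[
f(0)\le f(s)\le G(Z|\sigma).
\]
The upper bound is~\eqref{eq:G}. The lower bound is data processing under the completely depolarizing channel on $A$, which maps the operator at $s$ to the operator at $0$ by~\eqref{eq:cm}.

A polynomial of degree at most $\alpha$ that is bounded in modulus by one on $[-1,1]$ is bounded at $x\ge1$ by the Chebyshev polynomial of degree $\alpha$, and hence by $(2x)^\alpha$. After rescaling the interval, this gives
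\[
f(1)-f(0)\le(4/s_0)^\alpha\big(G(Z|\sigma)-f(0)\big).
\]
Since Bob holds the flag in~\eqref{eq:dilute}, the left side of~\eqref{eq:G} for $\mN_\varepsilon$ equals $(1-\varepsilon)f(0)+\varepsilon f(1)$. As $\varepsilon\le(s_0/4)^\alpha$, the claim follows.

Let $\succeq$ be the admissible pre-order generated by $\succ$ and the channels $\id\otimes\mN_\varepsilon$. Suppose that $p_{XY}\otimes\Phi^{\otimes m}\succeq q_{X'Y'}$ for classical $p$ and $q$, and put $d:=2^m$. Compose the steps as in Lemma~\ref{lem:classical} and append complete dephasing. The resulting map $\mL$ is completely positive, does not increase the trace, and satisfies~\eqref{eq:G}. It maps $p\otimes\Phi^{(d)}$ to $q$, and $\mE_\mL(p_Y\otimes\uu^{(d)})=q_{Y'}$.

Equip $X\times Y$ with the weights $p(y)$ and $X'\times Y'$ with the weights $q(y')$, omitting points of weight zero. Define a linear map $D$ between functions on these measure spaces by
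\[
\mL\Big(\sum_{x,y}\varphi(x,y)\,p(y)\proj{xy}\otimes\Phi^{(d)}\Big)=\sum_{x',y'}(D\varphi)(x',y')\,q(y')\proj{x'y'} .
\]
The matrix of $D$ is non-negative, and $\|D\varphi\|_1\le\|\varphi\|_1$. Since $G(F/d\,|\,\uu^{(d)})=d$, inequality~\eqref{eq:G} gives $\|D\varphi\|_\alpha\le d^{1/\alpha}\|\varphi\|_\alpha$. This extends to complex $\varphi$ because $|D\varphi|\le D|\varphi|$. By the Riesz--Thorin theorem,
\[
\|D\varphi\|_\beta\le d^{\frac{1-1/\beta}{\alpha-1}}\,\|\varphi\|_\beta\qquad(1<\beta<\alpha).
\]
Take $\varphi(x,y)=p(x|y)$, so that $(D\varphi)(x',y')=q(x'|y')$. As $\beta\downarrow1$, the quantity $-\frac{\beta}{\beta-1}\log\|\varphi\|_\beta$ tends to the Shannon conditional entropy $H(X|Y)_p$, and likewise for $q$. Hence
\[
H(X|Y)_p\le H(X'|Y')_q+\frac m{\alpha-1}.
\]
Lemma~\ref{lem:extend}, with $\eta=1/(\alpha-1)$, proves the first part of the theorem.

\subsection{The Hartley entropy}

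Let $\succeq$ be the admissible pre-order generated by $\succ$ and by the additional steps that replace $\rho$ with any state $\sigma$ such that $\operatorname{supp}\rho\subseteq\operatorname{supp}\sigma$. Let
\[
h(p):=\log\max_y|\{x:p(x,y)>0\}|
\]
be the conditional Hartley entropy, that is, Arimoto's conditional entropy of order zero. It is a classical conditional entropy.

Suppose that $p\otimes\Phi^{\otimes m}\succeq q$. Completely positive maps preserve inclusions of supports. Omitting the additional steps therefore leaves a valid sequence of steps for $\succ$, and its final state is supported inside $\operatorname{supp}q$. After dephasing, we have $p\otimes\Phi^{\otimes m}\succ q'$ for a classical state $q'$ with $\operatorname{supp}q'\subseteq\operatorname{supp}q$. Lemma~\ref{lem:classical} gives $h(p)\le h(q')\le h(q)$.

Lemma~\ref{lem:extend} with $\eta=0$ now gives an extension $\HH$ that is monotone under $\succeq$. It is non-negative by~\eqref{eq:le0} and~\eqref{eq:lower}. For $\varepsilon<1$, the support of $(\id\otimes\mN_\varepsilon)(\rho)$ contains that of $(\id\otimes\mN_0)(\rho)$, and $\mN_0$ is a PPT conditionally mixing channel. Thus $\rho\succeq(\id\otimes\mN_\varepsilon)(\rho)$, and $\HH$ respects $\mN_\varepsilon$. This proves the second part.

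\section{Proof of Proposition~\ref{prop:sq}}\label{app:sq}

Let $E$ purify $\rho_{AB}$. Giving the environment of $\mathcal{S}$ to $B_2$ does not increase $H(A|B_2)$, so the infimum may be restricted to isometries. For an isometry, the state on $AB_1B_2E$ is pure, and
\[
H(A|B_1)+H(A|B_2)=I(A;E|B_1).
\]
Every extension of $\rho_{AE}$ arises in this way. Thus $H_{\rm sq}(\rho_{AB})$ is the squashed entanglement of $\rho_{AE}$, which is non-negative, additive, and invariant under local isometries~\cite{CW04}. For a classical state, data processing gives $H_{\rm sq}\ge H(X|Y)$, and copying $Y$ attains equality.

Having shareable feedback is preserved by adding ancillas. It therefore suffices to prove that $H_{\rm sq}(\mN(\rho))\ge H_{\rm sq}(\rho)$ for $\mN=\mC\circ\mF$. Fix a channel $\mathcal{S}_{B'\to B_1B_2}$, and put
\[
\omega_{ARR'B_1B_2}:=(\mathcal{S}\circ\widetilde{\mF})(\rho),\qquad\tau_{AB_1B_2}:=(\mathcal{S}\circ\mN)(\rho).
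\]
For $i=1,2$, the channel $\mC\otimes\id_{B_i}$ is conditionally mixing when $R$ is counted as Bob's, and it maps $\omega_{ARB_i}$ to $\tau_{AB_i}$. The von Neumann conditional entropy does not decrease under such channels~\cite{GWBG}. Since $\omega_{ARB_2}$ and $\omega_{AR'B_2}$ are the same state,
\[
H(A|B_1)_\tau+H(A|B_2)_\tau\ge H(A|RB_1)_\omega+H(A|R'B_2)_\omega\ge2H_{\rm sq}(\rho).
\]
The last inequality holds because $\mathcal{S}\circ\widetilde{\mF}$ is a channel from $B$ to the two systems $RB_1$ and $R'B_2$. Taking the infimum over $\mathcal{S}$ completes the proof.

\end{document}
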